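# Lower bounds for learning quantum channels of low and nearly low degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum channels of Pauli degree $d$ can be learned to $L_2$-error $\varepsilon$ from $\exp(\widetilde O(d^2+d\log(1/\varepsilon)))$ queries, whatever the number of qubits. We show that both terms in the exponent are necessary once the learner must tolerate a nonzero tail above degree $d$. For even $d$, for $\varepsilon$ below an absolute constant, and for every sufficiently small positive bound on the tail, the query complexity has order $e^{\Theta(d^2)}\varepsilon^{-(d+2)}$. For channels with no tail, the upper bound still holds and is optimal for $d=2$, and we prove a lower bound $\Omega(2^{d/2}\varepsilon^{-6})$ for $d\ge20$. The lower bounds apply to adaptive algorithms with quantum memory. The upper bound uses collective measurements.

## 1 Introduction

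Every linear map on $n$-qubit matrices has a Pauli expansion

$$\Phi(\rho)=\sum_{x,y\in\{0,1,2,3\}^n}\widehat\Phi(x,y)\,\sigma_x\rho\,\sigma_y .$$

Let $|x|$ count the nonzero letters of $x$, and let $\|\Phi\|_2$ be the Frobenius norm of the matrix $\widehat\Phi$. The map has degree at most $d$ if $\widehat\Phi(x,y)=0$ whenever $|x|+|y|>d$. When $\Phi$ is a channel, $\widehat\Phi$ is its Choi state written in the Bell basis, so one query prepares a copy of it [BY23].

Eskenazis and Ivanisvili discovered that Bohnenblust-Hille (BH) inequalities lead to efficient learning of bounded low-degree functions [EI22]. Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos brought this method to channels ([ADEP24], [Esc, Theorem 6.4]). Their algorithm learns a degree-$d$ channel to error $\varepsilon$ with $e^{O(d^2)}\varepsilon^{-(8d+10)}$ queries, up to logarithmic factors and independently of $n$.

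We ask how far this estimate can be lowered. Sharp bounds are known for tomography in a fixed dimension [CGO+26], and there are lower bounds for junta channels [BY23] and for classical low-degree functions [EIS22]. These results account for neither the factor $e^{O(d^2)}$ nor the high power of $1/\varepsilon$.

Low-degree algorithms are usually applied to objects whose high-degree part is small rather than zero. Accordingly, let $\mathcal C_n(d,\eta)$ be the set of $n$-qubit channels with *tail* at most $\eta$, meaning that

$$\sum_{|x|+|y|>d}|\widehat\Phi(x,y)|^2\le\eta^2 .$$

Let $Q(d,\varepsilon,\eta)$ be the least $T$ such that, for every $n$, some $T$-query algorithm learns every $\Phi\in\mathcal C_n(d,\eta)$. By this we mean that it outputs a linear map $\Phi'$ with $\|\Phi-\Phi'\|_2\le\varepsilon$ with probability at least $2/3$. Algorithms may use ancillas and arbitrary quantum operations between queries.

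Throughout, $d=2k\ge2$ is even. The letters $c,C,\varepsilon_0$ denote positive absolute constants, and $c,C$ may change from line to line.

### Channels with a small tail

Our main result determines the exact power of $\varepsilon$ and the order of the exponent in $d$.

**Theorem 1.1.** *Let $d\ge2$ be even and let $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $\eta>0$,*
$$Q(d,\varepsilon,\eta)\ge c\,e^{cd^2}\varepsilon^{-(d+2)}.$$

*(ii) There is $\eta_0=\eta_0(d,\varepsilon)>0$ such that, for $0\le\eta\le\eta_0$,*
$$Q(d,\varepsilon,\eta)\le e^{Cd^2}\varepsilon^{-(d+2)}.$$

Part (ii) includes the case $\eta=0$, where it lowers the exponent $8d+10$ to $d+2$. Its algorithm only prepares copies of $\widehat\Phi$, but it measures many of them jointly.

The channels behind part (i) have tail at most $2^{-n}$. Each is the sum of a completely positive, trace non-increasing map of degree at most $d$ and a term that outputs the maximally mixed state. The first summand satisfies the BH inequality for linear maps in [Esc, Theorem 6.3]. Hence an argument that beats the form $\exp(O(d^2+d\log(1/\varepsilon)))$ must use more than that inequality and positivity.

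### Channels with no tail

For $\eta=0$, the low-degree Kraus operators must preserve the trace exactly, and the examples above are not available. We give two other constructions.

**Theorem 1.2.** *Let $0<\varepsilon\le\varepsilon_0$. Then $Q(2,\varepsilon,0)=\Theta(\varepsilon^{-4})$. Moreover, for every even $d\ge20$,*
$$Q(d,\varepsilon,0)\ge c\,2^{d/2}\varepsilon^{-6}.$$

Thus, in the original setting of [Esc, Theorem 6.4], the usual tomographic rate $\varepsilon^{-2}$ already fails at degree two. For $\eta=0$ and $d\ge4$ our upper and lower bounds do not match, and Theorem 1.1(i) makes no claim about that case.

### A Bohnenblust-Hille inequality for rows

Let $B_k$ be the best constant such that $\|\widehat K\|_{2k/(k+1)}\le B_k\|K\|$ for all matrices $K=\sum_{|x|\le k}\widehat K(x)\sigma_x$, where $\|K\|$ is the operator norm. Volberg and Zhang proved that $B_k\le C^k$ [VZ23]. The exponent $d+2$ comes from applying their inequality at half the degree of the channel. We write

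$$a_x=\sum_y|\widehat\Phi(x,y)|^2=(\widehat\Phi^{\,2})(x,x),\qquad p=\frac{2k}{k+1}.$$

**Proposition 1.3.** *Every channel of degree at most $d=2k$ satisfies*
$$\|\widehat\Phi\|_{\frac{2d}{d+1}}\le\Big(\sum_xa_x^{p/2}\Big)^{1/p}\le e\,B_k,$$
*where the first norm is entrywise. Neither $2d/(d+1)$ nor $p$ can be lowered while keeping a bound independent of $n$.*

This strengthens [Esc, Corollary 6.17] and shows that its exponent is optimal for even $d$.

## 2 The Bohnenblust-Hille inequality for rows

In this section we prove Proposition 1.3 and a version of it that tolerates a tail. Both rest on a random combination of Kraus operators.

**Lemma 2.1.** *Let $\Phi\in\mathcal C_n(2k,\eta)$. There are a random matrix $K$ and a random number $s\ge0$ with $\mathbb Es^2=1$ such that*
$$\|K\|\le s,\qquad\sum_{|x|>k}|\widehat K(x)|^2\le\eta s^2,\qquad\Pr\big[|\widehat K(x)|^2\ge a_x\big]\ge1/e\ \text{ for all }x.$$

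*Proof.* Let $K_\ell$ be Kraus operators of $\Phi$, so that $\widehat\Phi=\sum_\ell\widehat K_\ell\widehat K_\ell^*$. For a standard complex Gaussian vector $g$, set
$$K=\sum_\ell\langle\widehat K_\ell,g\rangle K_\ell,\qquad s^2=\sum_\ell|\langle\widehat K_\ell,g\rangle|^2 .$$
Then $\mathbb Es^2=\operatorname{Tr}\widehat\Phi=1$. Cauchy-Schwarz and $\sum_\ell K_\ell^*K_\ell=I$ give $\|K\|\le s$.

Let $\Pi$ project onto the strings with $|x|>k$. All entries of $\Pi\widehat\Phi\Pi$ belong to the tail, so
$$\|\Pi\widehat K\|_2^2\le s^2\|\Pi\widehat\Phi\Pi\|\le\eta s^2.$$
Finally, $\widehat K(x)=(\widehat\Phi g)_x$ is a complex Gaussian of variance $a_x$. □

### Diagonal channels

Several of our examples have the following form. Let $V(z)=\sum_{S\subseteq[n]}v_S\prod_{i\in S}z_i$ be a vector-valued polynomial with $\|V(z)\|=1$ for all $z\in\{-1,1\}^n$. Label the computational basis by the eigenvalues $z_i$ of the Pauli matrices $Z_i$. The isometry $|z\rangle\mapsto|z\rangle\otimes V(z)$ then defines the channel

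$$\Phi_V(\rho)=\sum_{S,S'}\langle v_{S'},v_S\rangle\,Z_S\,\rho\,Z_{S'},\qquad Z_S=\prod_{i\in S}Z_i. \tag{2.1}$$

Its degree is at most $2\deg V$.

*Proof of Proposition 1.3.* Lemma 2.1 with $\eta=0$ gives
$$\sum_xa_x^{p/2}\le e\,\mathbb E\|\widehat K\|_p^p\le eB_k^p\,\mathbb Es^p\le eB_k^p .$$
Since $\frac{d+1}{2d}=\frac12(\frac1p+\frac12)$, Hölder's inequality bounds $\|\widehat\Phi\|_{2d/(d+1)}$ by the geometric mean of the $\ell_p(\ell_2)$ and $\ell_2(\ell_p)$ norms of $\widehat\Phi$. The second is at most the first, by Minkowski's inequality and because $\widehat\Phi$ is Hermitian.

For optimality we adapt the forrelation example of [Esc, Theorem 6.11]. Let $L$ be a power of two, let $H_L$ be a normalized Hadamard matrix, and let $z_1,\dots,z_k\in\{-1,1\}^{2L}$. Define
$$A=\begin{pmatrix}0&H_L\\-H_L^{\mathsf T}&0\end{pmatrix},\qquad V(z)=\sqrt{I+\mathrm iA}\;\operatorname{diag}(z_k)H_{2L}\cdots\operatorname{diag}(z_1)H_{2L}\,e_1 .$$
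We have $\langle\phi,(I+\mathrm iA)\phi\rangle=1$ for every real unit vector $\phi$, so $\|V(z)\|=1$. The coefficient matrix of $\Phi_V$ has $(2L)^k$ nonzero rows. Each contains $(2L)^k/2$ entries of modulus $(2L)^{-k}L^{-1/2}$. Letting $L\to\infty$ proves both optimality claims. □

### Allowing a tail

We use two published facts about functions on the Boolean cube.

* A function $h$ of degree at most $k$ satisfies $\|\widehat h\|_p\le C^k\|h\|_\infty$ [DMP19].
* For all $k$ and $\xi>0$ there are $\eta>0$ and $m$ with the following property [DFKO07]. Every function with values in $[-1,1]$ and $\sum_{|S|>k}\widehat f(S)^2\le\eta$ is within $L_2$-distance $\xi$ of a function of at most $m$ variables.

**Lemma 2.2.** *For all $k\ge1$ and $\zeta>0$ there is $\eta_0>0$ such that, for all $n$, all $\Phi\in\mathcal C_n(2k,\eta_0)$ and all $\tau>0$,*
$$\sum_x\min(a_x,\tau)\le C^k\tau^{1/(k+1)}+\zeta .$$

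*Proof.* First let $K$ be Hermitian, with $\|K\|\le1$ and $\sum_{|x|>k}\widehat K(x)^2\le\eta_0$. Following [VZ23], define on $\{-1,1\}^{3n}$ the function
$$f(z)=\operatorname{Tr}\Big[K\bigotimes_{i=1}^n\frac12\Big(I+\frac13\sum_{b=1}^3z_{i,b}\sigma_b\Big)\Big]=\sum_x3^{-|x|}\widehat K(x)\prod_{i:x_i\ne0}z_{i,x_i}.$$
The tensor product is a state, so $|f|\le1$.

Fix $\xi>0$. For small $\eta_0$, the second fact gives a set $J$ of at most $m=m(k,\xi)$ variables such that the conditional expectation $f_J$ satisfies $\|f-f_J\|_2\le\xi$. Let $h$ be the part of $f_J$ of degree at most $k$. After decreasing $\eta_0$, we have $\|h\|_\infty\le1+2^{m/2}\sqrt{\eta_0}\le2$.

By the first fact, the coefficients of $K$ that appear in $h$ have $\ell_p$-norm at most $2(3C)^k$. The others have squared $\ell_2$-norm at most $9^k\xi^2+\eta_0$, which we make smaller than $\zeta/6$. Since $\min(u^2,\tau)\le|u|^p\tau^{1/(k+1)}$, it follows that for every $\tau>0$,
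$$\sum_x\min(|\widehat K(x)|^2,\tau)\le C^k\tau^{1/(k+1)}+\zeta/6 .$$
For non-Hermitian $K$, the same holds with twice the right-hand side, by treating the real and imaginary parts of $\widehat K$ separately.

Now take $K$ and $s$ from Lemma 2.1, and apply this estimate to $K/s$ with threshold $\tau/s^2$. We obtain
$$\sum_x\min(a_x,\tau)\le e\,\mathbb E\sum_x\min(|\widehat K(x)|^2,\tau)\le2e\,\mathbb E\big[C^ks^p\tau^{1/(k+1)}+\zeta s^2/6\big].$$
The claim follows from $\mathbb Es^p\le1=\mathbb Es^2$. □

## 3 The learning algorithm

The algorithm of [ADEP24] keeps the rows of $\widehat\Phi$ whose diagonal entry is large. We keep the rows whose norm is large, and there can be far fewer of these. The difficulty is to estimate all the row norms from the same copies. We do so with a commuting version of the swap statistics used in [BOW19]. The outcome is a thresholding inequality in the spirit of [DJ94], valid for every state and free of dimension factors.

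**Lemma 3.1.** *Let $T\ge2$. There is a measurement of $2T$ copies of an unknown state $\rho$ whose output $\rho'$ satisfies*
$$\mathbb E\|\rho-\rho'\|_2^2\le\frac{20}T+68\Delta,\qquad\text{where }\ \Delta=\sum_x\min\big((\rho^2)_{xx},1/T\big).$$

*Proof.* Write $a_x=(\rho^2)_{xx}$.

**Step 1. Select the rows.** On the first $T$ copies consider the Jucys-Murphy operators $J_t=\sum_{i<t}(i\,t)$, where $(i\,t)$ swaps two copies. They are Hermitian, and they commute with each other and with $\rho^{\otimes T}$. Measure them, obtaining eigenvalues $\lambda_t$. Then measure each copy in the standard basis, obtaining $x_1,\dots,x_T$. Set
$$U_{t,x}=\lambda_t\mathbf 1[x_t=x],\qquad Y_x=\binom T2^{-1}\sum_tU_{t,x},\qquad\mathcal S=\{x:Y_x\ge1/T\}.$$

**Step 2. Estimate the selected block.** Let $\Pi$ project onto $\mathcal S$. Convert each remaining copy into $\Pi\rho\Pi\oplus(1-\operatorname{Tr}\Pi\rho)$. A state of dimension $D$ can be estimated from $T$ copies with expected squared Frobenius error at most $4D/T$ [OW16]. Use this with $D=|\mathcal S|+1$, and output the $\mathcal S\times\mathcal S$ block of the estimate.

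**Correctness analysis.** The first measurement commutes with the state. Hence, for a polynomial $F$ and a diagonal observable $E$,
$$\mathbb E[F(\lambda)E(x_1,\dots,x_T)]=\operatorname{Tr}[E\,F(J)\,\rho^{\otimes T}].$$
Expanding into permutations gives, for $s<t$,
$$\begin{aligned}
\mathbb EU_{t,x}&=(t-1)a_x,\\
\mathbb EU_{t,x}^2&=(t-1)\rho_{xx}+(t-1)(t-2)(\rho^3)_{xx},\\
\mathbb EU_{s,x}U_{t,x}&=(s-1)\big[(t-3)a_x^2+2\rho_{xx}a_x\big].
\end{aligned}$$
In the last line, $(i\,s)(l\,t)$ is a 3-cycle when $l\in\{i,s\}$ and a product of disjoint swaps otherwise. Using $(\rho^3)_{xx}\le a_x$ and $\rho_{xx}\le1$, we find that $\mathbb EY_x=a_x$ and
$$\operatorname{Var}Y_x\le\binom T2^{-2}\Big[\binom T2\rho_{xx}+6\binom T3a_x\Big]\le\frac{4\rho_{xx}}{T^2}+\frac{4a_x}T .$$

If $a_x\le1/T$, then $\Pr[x\in\mathcal S]\le T^2\,\mathbb EY_x^2\le4\rho_{xx}+5Ta_x$. If $a_x\ge2/T$, Chebyshev's inequality gives $\Pr[x\notin\mathcal S]\le24/(Ta_x)$. Therefore
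$$\mathbb E|\mathcal S|\le4+5T\Delta,\qquad\mathbb E\sum_{x\notin\mathcal S}a_x\le24\Delta .$$
The discarded entries contribute at most $2\sum_{x\notin\mathcal S}a_x$ to the squared error. Given $\mathcal S$, the selected block contributes at most $4(|\mathcal S|+1)/T$ in expectation. Adding the two proves the lemma. □

*Proof of Theorem 1.1(ii).* Apply Lemma 3.1 to $\rho=\widehat\Phi$, and Lemma 2.2 with $\zeta=\varepsilon^2/500$ and $\tau=1/T$. For $T=\lceil(C^k/\varepsilon^2)^{k+1}\rceil$ with $C$ large enough, the expected squared error is at most $\varepsilon^2/3$. Markov's inequality concludes the proof. □

## 4 The lower bound for channels with a small tail

All our lower bounds encode a sign vector $\theta\in\{-1,1\}^M$ in a channel. We say that an algorithm *decodes* a family $(\Phi_\theta)_{\theta\in\Theta}$ if, for every $\theta\in\Theta$, it outputs a vector within Hamming distance $M/10$ of $\theta$ with probability at least $2/3$.

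### A counting lemma

We begin with a power-series version of the dimension argument in [FGGS99]. Consider expansions $W_\theta=\sum_{r\ge0}W_r(\theta)$, where $W_r$ is an operator-valued polynomial of degree at most $r$. We call $\sum_r2^r\|W_r(\theta)\|$ the *weight* of the expansion. Weight is subadditive and submultiplicative. We will also use the binomial series

$$\sqrt{1-u}=1-\sum_{r\ge1}b_ru^r,\qquad b_r\ge0,\quad\sum_rb_r=1. \tag{4.1}$$

**Lemma 4.1.** *Let $M\ge100$ and $|\Theta|\ge2^{M-1}$. Suppose that the channels $\Phi_\theta$ have Stinespring isometries $W_\theta$ with an expansion of weight at most $2$ for all $\theta\in\Theta$. Then decoding requires at least $M/20$ queries.*

*Proof.* Purify a $T$-query algorithm. Its final state $\psi_\theta$ has an expansion of weight at most $2^T$, so it is within $1/32$ of its truncation at degree $T+4$. These truncations lie in one subspace of dimension at most $\binom M{\le T+4}$. Let $\Pi$ be the projection onto it.

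Let $E_\theta$ be the measurement operator of the event that the output is within distance $M/10$ of $\theta$. Then
$$\operatorname{Tr}[\Pi E_\theta]\ge\|E_\theta^{1/2}\Pi\psi_\theta\|^2\ge\big(\sqrt{2/3}-1/32\big)^2\ge1/2 .$$
Also $\sum_\theta E_\theta\preceq\binom M{\le M/10}I$. Summing over $\Theta$ gives
$$2^{M-2}\le\binom M{\le T+4}\binom M{\le M/10}.$$
If $T+4\le M/10$, the right-hand side is at most $2^{0.94M}$, a contradiction. Hence $T>M/10-4\ge M/20$. □

### Many bounded operators of low degree

The constants $B_k$ are known to grow exponentially, by a construction of Slote presented in [SVZ26, Section 4]. For a learning lower bound, one extremal operator is not enough. We need a large Pauli support on which most choices of signs give a bounded operator.

We spend half of the degree on non-commuting letters, which make the operator norm strongly concentrated. This concentration pays for a union bound over exponentially many commuting variables in the other half. The factor $(2/3)^m$ below is the commutation-index bound for local Pauli matrices (see [ACKK24]).

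**Lemma 4.2.** *For all integers $k,R\ge1$ there is a set $\mathcal X$ of Pauli strings with $|x|\le k$ and*
$$|\mathcal X|\ge(3/2)^{\lfloor k^2/4\rfloor}(R/k)^k$$
*such that, with $M=R|\mathcal X|$, at least half of all $\theta\in\{-1,1\}^{[R]\times\mathcal X}$ satisfy*
$$\|G(\theta)\|\le14,\qquad\text{where }\ G(\theta)=\frac1{\sqrt M}\sum_{\ell\in[R],\,x\in\mathcal X}\theta_{\ell,x}\,\sigma_x\otimes|\ell\rangle .$$

*Proof.* Put $m=\lceil k/2\rceil$, $j=\lfloor k/2\rfloor$ and $\omega=(3/2)^mR$. Define a set $\mathcal X_0$ of strings on a first register as follows.

* If $R\ge m$, take $m$ groups of $\lfloor R/m\rfloor$ qubits, and all strings with exactly one nonzero letter in each group.
* If $R<m$, take $m$ qubits and all $4^m$ strings.

The second register has $j$ groups of $\lceil\omega/k\rceil$ qubits. It contains at most $2\omega$ qubits, because $j\le(3/2)^m$. Let $\mathcal X$ consist of the products of a string in $\mathcal X_0$ with one $Z$ from each of these $j$ groups. In both cases $|\mathcal X_0|\ge(R/k)^m$, which gives the stated size.

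Fixing a basis vector $z$ of the second register gives a block $G_z$ of $G(\theta)$, and $\|G(\theta)\|=\max_z\|G_z\|$. We can write
$$G_z=R^{-1/2}\sum_\ell H_\ell\otimes|\ell\rangle,$$
where the $H_\ell$ are independent normalized Rademacher sums of Pauli matrices from $\mathcal X_0$.

**Step 1. The Lipschitz constant.** For a set $J$ of $m$ qubits and vectors $u,v$, Parseval's identity gives
$$\sum_{\operatorname{supp}x\subseteq J}|\langle u|\sigma_x|v\rangle|^2=2^m\big\|\operatorname{Tr}_{J^c}|v\rangle\langle u|\big\|_2^2\le2^m\|u\|^2\|v\|^2 .$$
Now let $u=\sum_\ell u_\ell\otimes|\ell\rangle$ and $v$ be unit vectors. The squared moduli of the coefficients of the linear form $\theta\mapsto\langle u,G_zv\rangle$ sum to

$$\frac1{R|\mathcal X_0|}\sum_\ell\sum_{x\in\mathcal X_0}|\langle u_\ell|\sigma_x|v\rangle|^2\le\begin{cases}(2/3)^m/R&\text{if }R\ge m,\\2^{-m}/R&\text{if }R<m.\end{cases} \tag{4.2}$$

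Thus $\theta\mapsto\|G_z\|$ is convex and $\omega^{-1/2}$-Lipschitz.

**Step 2. The expectation.** We claim that $\mathbb E\|G_z\|\le9$.

Suppose first that $R\ge m$, so that the first register has at most $R$ qubits. Products of Pauli matrices have norm one, so $\|\mathbb EH_\ell^{2r}\|\le(2r-1)!!$. Summing the exponential series gives $\|\mathbb Ee^{H_\ell^2/4}\|\le\sqrt2$. Iterating the Golden-Thompson inequality as in [AW02], we obtain
$$\mathbb E\,e^{R\|G_z\|^2/4}\le\mathbb E\operatorname{Tr}e^{\sum_\ell H_\ell^2/4}\le2^R\,2^{R/2}.$$
By Jensen's inequality, $\mathbb E\|G_z\|^2\le6\ln2$.

Suppose now that $R<m$. Take $1/4$-nets of the unit spheres containing $u$ and $v$, with at most $9^{4R2^m}$ pairs in total. The norm $\|G_z\|$ is at most twice the maximum of $\operatorname{Re}\langle u,G_zv\rangle$ over these pairs. By Eq. (4.2) and the subgaussian maximal inequality, $\mathbb E\|G_z\|\le2\sqrt{8\ln9}<9$.

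**Step 3. The union bound.** A convex $L$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8L^2)}$ [BLM13, Theorem 6.10]. Taking $t=5$,
$$\Pr[\|G(\theta)\|>14]\le2^{2\omega}e^{-25\omega/8}\le1/2 .\qquad\square$$

### The hard channels

*Proof of Theorem 1.1(i).* Let $\kappa=1/60$ and $R=\lfloor\kappa^4/(40\varepsilon^2)\rfloor$. We choose $\varepsilon_0$ so that $R\ge100$. Take $\mathcal X$ from Lemma 4.2, and let $\Theta$ be the set of signs with $\|G(\theta)\|\le14$.

Add $R$ fresh qubits, with Pauli matrices $Z_1,\dots,Z_R$. Then add idle qubits until $2^{-n}\le\min(\eta,\varepsilon)$. Define
$$K_\ell=\frac\kappa{\sqrt R}Z_\ell+\frac\kappa{\sqrt M}\sum_{x\in\mathcal X}\theta_{\ell,x}\sigma_x,\qquad V_\theta=\sum_\ell K_\ell\otimes|\ell\rangle .$$
The operator $V_\theta$ is affine in $\theta$. On $\Theta$ its weight is at most $\kappa+28\kappa<1/2$. In particular $F_\theta=I-V_\theta^*V_\theta$ lies between $0$ and $I$, so
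$$\Phi_\theta(\rho)=\Psi_\theta(\rho)+\operatorname{Tr}[F_\theta\rho]\,\frac I{2^n},\qquad\Psi_\theta(\rho)=\sum_\ell K_\ell\rho K_\ell^*,$$
is a channel.

**The tail.** The map $\Psi_\theta$ has degree at most $d$. The coefficient matrix of the other summand is unitarily equivalent to $4^{-n}I\otimes F_\theta^{\mathsf T}$, whose Frobenius norm is at most $2^{-n}$. Hence $\Phi_\theta\in\mathcal C_n(d,\eta)$.

**Learning implies decoding.** A successful learner outputs a map within $2\varepsilon$ of $\Psi_\theta$. The entry of $\widehat\Psi_\theta$ in row $Z_\ell$ and column $x\in\mathcal X$ is $\kappa^2\theta_{\ell,x}/\sqrt{RM}$. Taking the signs of the real parts of the estimated entries therefore makes at most $4\varepsilon^2RM/\kappa^4\le M/10$ mistakes.

**The query count.** Let $D$ be a Stinespring isometry of the completely depolarizing channel. Stacking $V_\theta$ and $D\sqrt{F_\theta}$, with orthogonal environments, gives a Stinespring isometry of $\Phi_\theta$. By Eq. (4.1), its weight is at most $\frac12+1+\frac14<2$. Lemma 4.1 now yields
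$$Q(d,\varepsilon,\eta)\ge\frac M{20}\ge\frac1{20}(3/2)^{\lfloor k^2/4\rfloor}k^{-k}R^{k+1}\ge(3/2)^{d^2/16}\,e^{-Cd\log d}\,\varepsilon^{-(d+2)}.$$
This implies the stated bound. □

## 5 Lower bounds for channels with no tail

Both constructions are diagonal channels as in Eq. (2.1). Fix an absolute constant $C_0\ge1$ such that, for every $L$, at least $99\%$ of the matrices $\theta\in\{-1,1\}^{L\times L}$ have the following two properties.

* $\|\theta\|\le C_0\sqrt L$.
* If $L=q^2$, then $|\langle u,\theta w\rangle|\le C_0\sqrt q$ for all $u=z_1\otimes z_2/q$ and $w=z_3\otimes z_4/q$ with $z_i\in\{-1,1\}^q$.

Both follow from Hoeffding's inequality and a union bound, over a net in the first case and over $2^{4q}$ choices in the second. Call these matrices *good*, and put $B=\theta/(2C_0\sqrt L)$. For good $\theta$ we have $\|B\|\le1/2$.

### Degree two

*Proof of Theorem 1.2 for $d=2$.* The upper bound is Theorem 1.1(ii). For the lower bound, take $L=\lfloor1/(160C_0^2\varepsilon^2)\rfloor$, which is at least $10$ for small $\varepsilon_0$. For good $\theta$ and $z\in\{-1,1\}^{2L}$, define
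$$A=\begin{pmatrix}0&B\\-B^{\mathsf T}&0\end{pmatrix},\qquad V_\theta(z)=\sqrt{I-\mathrm iA}\,\frac z{\sqrt{2L}} .$$
Since $z^{\mathsf T}Az=0$, this is a unit vector. The corresponding channel has degree two and coefficient matrix $(I+\mathrm iA)/(2L)$.

That matrix contains the block $\mathrm i\theta/(4C_0L^{3/2})$. An $\varepsilon$-approximation therefore determines all but $16C_0^2L^3\varepsilon^2\le L^2/10$ of the signs. By Eq. (4.1), the Stinespring isometry has weight at most $2$. Lemma 4.1 gives a lower bound of $L^2/20\ge c\,\varepsilon^{-4}$ queries. □

### Real diagonal channels

Counting gives about one query per sign. To gain a further factor $\varepsilon^{-2}$, we combine Assouad's method [Ass83] with an adversary argument [Amb02]. For real $V$, the overlap of two nearby Stinespring isometries has no first-order term. The same cancellation underlies the standard quantum limit in channel estimation [FI08].

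We write $\theta^j$ for $\theta$ with its $j$-th sign flipped. A pair $(\theta,j)\in\Theta\times[M]$ is an *edge* if $\theta^j\in\Theta$.

**Lemma 5.1.** *Suppose that at least $90\%$ of the pairs in $\Theta\times[M]$ are edges. Let the $V_\theta(z)$ be real unit vectors such that, for all $\theta\in\Theta$ and all $z$,*
$$\sum_{j:\,\theta^j\in\Theta}\|V_\theta(z)-V_{\theta^j}(z)\|^2\le\Lambda .$$
*Then decoding the channels $\Phi_{V_\theta}$ requires at least $M/(100\Lambda)$ queries.*

*Proof.* Let $W_\theta$ be the Stinespring isometry, and let $\psi_\theta$ be the current purified state of the algorithm. Because the vectors are real,
$$W_\theta^*W_{\theta^j}=I-\tfrac12\Gamma_{\theta,j},$$
where $\Gamma_{\theta,j}$ is diagonal with entries $\|V_\theta(z)-V_{\theta^j}(z)\|^2$. One query therefore increases $\|\psi_\theta-\psi_{\theta^j}\|^2$ by
$$\operatorname{Re}\langle\psi_\theta,\Gamma_{\theta,j}\psi_{\theta^j}\rangle\le\tfrac12\langle\psi_\theta,\Gamma_{\theta,j}\psi_\theta\rangle+\tfrac12\langle\psi_{\theta^j},\Gamma_{\theta,j}\psi_{\theta^j}\rangle .$$
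Summed over all edges, this is at most $|\Theta|\Lambda$. The other operations preserve distances. So after $T$ queries, the squared distances along edges sum to at most $T|\Theta|\Lambda$.

For an edge, the probabilities of an error in the $j$-th sign under $\theta$ and under $\theta^j$ sum to at least $1-\|\psi_\theta-\psi_{\theta^j}\|$. By Cauchy-Schwarz, the average fraction of wrong signs is at least
$$\tfrac12\big(0.9-\sqrt{T\Lambda/M}\big).$$
For a decoder it is at most $\frac23\cdot\frac1{10}+\frac13=0.4$. Thus $T\Lambda/M\ge1/100$. □

### Hiding the completion

We encode the signs in a scalar polynomial $f$ whose $L_2$-norm has order $\varepsilon$. Trace preservation forces us to add further Kraus operators, and these could reveal the signs faster than $f$ does. In the construction below, every other dependence on the signs is multiplied by $f^2$, which is uniformly small.

*Proof of Theorem 1.2 for $d\ge20$.* Let $q=\lfloor1/(20C_0\varepsilon)\rfloor\ge1$ and $L=q^2$. For a good $\theta$, and $u,w$ as above, set
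$$f=\langle u,Bw\rangle,\qquad\bar u=(u,0),\qquad h=\big(Bw,\sqrt{I-B^{\mathsf T}B}\,w\big).$$
The vectors $\bar u$ and $h$ have norm one and degree two in $z=(z_1,\dots,z_4)$. Their inner product $f$ has degree four and satisfies $|f|\le1/(2\sqrt q)$.

With one more variable $t\in\{-1,1\}$, define

$$V_\theta(t,z)=\Big(\frac{1-f^2-tf}{\sqrt2},\ \frac{t(1-f^2)+f}{\sqrt2},\ f\bar u-f^2h\Big). \tag{5.1}$$

This polynomial has degree at most $10$. Since $\|\bar u-fh\|^2=1-f^2$, we have
$$\|V_\theta\|^2=(1-f^2)^2+f^2+f^2(1-f^2)=1 .$$

**Step 1. The effect of flipping a sign.** Flipping entry $j$ changes $B$ by a matrix $D_j$ with one nonzero entry, of modulus at most $L^{-1/2}$. Hence, for every vector $v$,

$$\sum_j\|D_jv\|^2\le\|v\|^2,\qquad\sum_j\|D_j^{\mathsf T}v\|^2\le\|v\|^2,\qquad\sum_j\langle u,D_jw\rangle^2\le1/L. \tag{5.2}$$

From now on we sum only over those $j$ for which $\theta^j$ is good. A superscript $j$ marks a quantity after the flip.

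The change in $(B^{\mathsf T}B)^rw$ telescopes into $2r$ terms of the form $XD_jYw$ or $XD_j^{\mathsf T}Yw$. Here $Y$ is a product of unflipped factors and does not depend on $j$. The products $X$ and $Y$ together have $2r-1$ factors, each of norm at most $1/2$. By Eq. (5.2) and Minkowski's inequality, the $\ell_2$-norm of this change over $j$ is at most $2r\,2^{1-2r}\le1$.

Summing the series (4.1), and including the component $Bw$, gives $\sum_j\|h-h^j\|^2\le2$. On the other hand, Eq. (5.1) implies
$$\|V_\theta-V_{\theta^j}\|\le C|f-f^j|+f^2\|h-h^j\| .$$
As $f^4\le1/L$, we conclude that at every input

$$\sum_j\|V_\theta-V_{\theta^j}\|^2\le C/L. \tag{5.3}$$

**Step 2. Addressing.** Let $m=d/2-10$. Choose a good matrix $\theta_b$ for each address $b\in\{-1,1\}^m$, and define $V(b,t,z)=V_{\theta_b}(t,z)$. This has degree at most $m+10$, so $\Phi_V\in\mathcal C_n(d,0)$.

The family encodes $M=2^mL^2$ signs. Any fixed flip leaves the family with probability at most $1/99$. At a given input, only flips at its own address change $V$. By Eq. (5.3), Lemma 5.1 applies with $\Lambda=C/L$.

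**Step 3. Learning implies decoding.** Regard $f$ as a function of $(b,z)$. Since $\mathbb Ef=0$, the Fourier coefficient of $V$ at the monomial $t$ is $(0,\gamma/\sqrt2,0)$, where $\gamma=1-\mathbb Ef^2\ge3/4$.

Consider the row of $\widehat\Phi_V$ indexed by this monomial, restricted to the monomials that do not contain $t$. By Eq. (2.1), it lists the Fourier coefficients of $\gamma f/2$. For fixed $b$, the coefficients of that function in $z$ are the entries of $\gamma\theta_b/(4C_0q^3)$.

By Parseval's identity in $b$, an $\varepsilon$-approximation of the channel gives estimates of these $M$ numbers with total squared error at most $2^m\varepsilon^2$. Each number has modulus at least $1/(6C_0q^3)$. So at most $36C_0^2q^62^m\varepsilon^2\le M/10$ of the estimated signs are wrong. Lemma 5.1 gives
$$Q(d,\varepsilon,0)\ge c\,2^mL^3\ge c\,2^{d/2}\varepsilon^{-6}.\qquad\square$$

*Remark 5.2.* Odd degrees bring nothing new. The lower bounds for degree $2k$ hold for degree $2k+1$ by inclusion. The upper bound for degree $2k$ does as well, because the proof of Lemma 2.1 only uses the part of the tail with $|x|,|y|>k$.
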